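\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of maximum likelihood in spiked tensor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two thresholds for a rank-one spike in a Gaussian tensor of order $d$: the statistical threshold for weak recovery, and the threshold at which the maximum of the likelihood is pushed above its null value. For $d\ge3$ we prove that their ratio is at most $12$. This holds uniformly over all symmetric i.i.d.\ priors on finite alphabets (in fixed-composition form), and over all priors made of independent blocks drawn from a symmetric group orbit of any dimension. For matrices the statement is false: the ratio can be arbitrarily large. The worst-case ratio also does not tend to $1$ with $d$. It is at least $\sqrt2$ for $d=3$ and at least $\sqrt{e/2}$ for every $d$. For the Rademacher prior we find sharp asymptotics as $d\to\infty$. The norm of the noise, the maximum likelihood threshold and the statistical threshold fall below their common limit by amounts of order $2^{-d}/\sqrt d$, in the proportions $1:3:\pi$.

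The main step is a new argument about the Parisi formula. The logarithmic Sobolev inequality and the de Almeida--Thouless condition together show that, for $d\ge3$, the part of the maximizer that drives its upper deviations has low entropy. That part can then be traded for a spike.
\end{abstract}

\section{Introduction}

The top eigenvalue of a spiked Wigner matrix leaves the bulk at the same signal strength at which a uniformly random spike becomes recoverable by any method. Since the top eigenvector is the maximum likelihood estimator (MLE), this transition of BBP type \cite{bbp} is also an optimality theorem for maximum likelihood.

Perry, Wein and Bandeira \cite{pwb} asked how much of this picture survives in the spiked tensor model of \cite{rm}. They proved a statistical lower bound for general priors, in terms of the large deviations of the overlap of two independent spikes. For the spherical, Rademacher and sparse Rademacher priors they matched it as $d\to\infty$ by maximizing the likelihood. For the spherical prior they also found a \emph{push-out} effect: the maximum exceeds its null value while the spike is still smaller than the noise.

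Thus every prior has two thresholds, the statistical threshold $\lambda_c$ and the push-out threshold $\lambda_{\ML}\ge\lambda_c$. They coincide for the spherical prior \cite{jlm}. For structured priors the MLE is the ground state of a spin glass, and much less is known. We address three questions.

\begin{itemize}
\item Is maximum likelihood within a constant factor of optimal, whatever the prior?

For $d\ge3$ it is, throughout a large class of priors with product structure. The MLE attains the general lower bound of \cite{pwb} up to a factor of $12$.

\item Does this hold for matrices, and does the factor disappear for large $d$?

Both answers are negative. For $d=2$ the ratio $\lambda_{\ML}/\lambda_c$ is unbounded. For $d\ge 3$ its supremum stays above $\sqrt{e/2}$, so the asymptotic optimality seen in \cite{pwb} is not uniform in the prior.

\item How large is the push-out effect for a discrete prior?

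For the spherical prior it has order $1/\sqrt{\log d}$ \cite{pwb}. For the Rademacher prior we show that it has order $2^{-d}/\sqrt d$. We find its leading constant, and that of $\lambda_{\ML}-\lambda_c$.
\end{itemize}

\paragraph{Our techniques and prior work.}
For i.i.d.\ priors, $\lambda_c$ is given by a replica symmetric formula \cite{lmlkz,chen19}. The maximum of the likelihood is governed instead by the Parisi formula \cite{tal,pan,cm}; see \cite{chen14} for its use with a spike. Our task is to compare the two uniformly in the prior.

For Ising spins, physicists know this comparison as the question of whether the ferromagnetic phase boundary is vertical or reentrant. Replica calculations appear in \cite{gns,nish}, and large-$d$ expansions of the critical temperature go back to \cite{gardner}. The closest rigorous work is that of Pei \cite{pei}, who shows that the boundary is vertical for $d=2$ and reentrant near the triple point for $d\ge3$. Our results bound the total amount of reentrance, down to zero temperature and over general spin spaces. In the worst case the roles are reversed: tensors are well behaved and matrices are not.

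We bound the Parisi functional from below using martingales, an idea taken from \cite{ac,ems,mourrat}. We also borrow the principle that a measure which nearly saturates the logarithmic Sobolev inequality resembles a mixture of Gaussians \cite{els}. The new steps are an entropy bound derived from the stability condition of de Almeida and Thouless \cite{at}, and a way to convert that bound into a spike.

Two things are left open. We do not determine the best constant, which for $d=3$ lies between $\sqrt2$ and $12$. We also do not treat homogeneous priors without product structure, because our proof relies on the Parisi formula.

\subsection{Preliminaries}

Vectors lie in $(\R^D)^n$ and consist of $n$ \emph{sites}. We fix $D$ and $d\ge2$ and let $n\to\infty$.

\begin{definition}
We observe $T=\lambda x^{\otimes d}+W$. The unit vector $x$ is drawn from a prior with support $\Sigma_n$, and $W$ is an independent centered symmetric Gaussian tensor with
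$\E\ip{W}{v^{\otimes d}}\ip{W}{w^{\otimes d}}=\ip vw^d/n$.
\end{definition}

\noindent The noise variance in \cite{pwb} is twice ours, so their thresholds are $\sqrt2$ times ours.

\begin{definition}
We consider two kinds of prior.
\begin{itemize}
\item A \emph{block prior} is specified by an orbit $\cA=-\cA$ of a closed subgroup of $O(D)$ in the unit sphere, with invariant probability measure $\omega$. The spike is $n^{-1/2}(a_1,\dots,a_n)$ with $a_i$ i.i.d.\ from $\omega$.
\item A \emph{type prior} is specified by a finitely supported law $\omega$ on $\R^D$ with rational weights and $\int|a|^2d\omega=1$. Start from $n^{-1/2}(a_1,\dots,a_n)$, where the $a_i$ have empirical distribution $\omega$. Permute the sites uniformly and give them independent uniform signs. Here $n$ ranges over the values for which this is possible.
\end{itemize}
\end{definition}

\noindent The Rademacher prior is of both kinds. The sparse Rademacher prior of \cite{pwb} is a type prior.

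\emph{Weak recovery} means finding a unit vector $\hat x(T)$ with $\liminf\E\ip{\hat x}x^d>0$. Let $\lambda_c$ be the infimum of the $\lambda$ for which this is possible. The MLE $\hat x_{\ML}$ maximizes $\ip T{v^{\otimes d}}$ over $\Sigma_n$. Define
\[
\Gamma_n(\lambda)=\E\max_{v\in\Sigma_n}\ip T{v^{\otimes d}}-\E\max_{v\in\Sigma_n}\ip W{v^{\otimes d}},
\qquad
\lambda_{\ML}=\inf\{\lambda:\liminf_n\Gamma_n(\lambda)>0\}.
\]
The function $\Gamma_n$ is convex and vanishes at $0$. It is nonnegative, as one sees by evaluating $T$ at the maximizer for $W$. By convexity, for $\lambda'>\lambda$,
\begin{equation}\label{eq:convex}
\frac{\Gamma_n(\lambda)}\lambda\le\E\ip{\hat x_{\ML}}x^d\le\frac{\Gamma_n(\lambda')-\Gamma_n(\lambda)}{\lambda'-\lambda}.
\end{equation}
So $\lambda_{\ML}$ is also the weak recovery threshold of the MLE. The law of the maximum does not depend on $x$. Hence, by Gaussian concentration, thresholding the maximum detects the spike with vanishing error whenever $\lambda>\lambda_{\ML}$.

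Finally, for independent spikes $x,x'$, define the rate function and the second moment threshold by
\[
f(t)=\liminf_n-\frac1n\log\Pr[\ip x{x'}\ge t],\qquad \lambda_2^2=\inf_{0<t\le1}\frac{f(t)}{t^d}.
\]
The noise conditioning bound of \cite{pwb} replaces $t^d$ by $t^d/(1+t^d)$, so it lies between $\lambda_2$ and $\sqrt2\lambda_2$.

\subsection{Summary of results}

\begin{theorem}[Tensors]\label{thm:price}
For every $d\ge3$ and every block or type prior,
\[
\lambda_2\le\lambda_c\le\lambda_{\ML}\le12\,\lambda_2 .
\]
Moreover, let $Q(\lambda)=\limsup_n\E\ip{x''}x^d$, where $x''$ is a sample from the posterior at signal strength $\lambda$. Then at signal strength $17\lambda$ the MLE satisfies $\liminf_n\E\ip{\hat x_{\ML}}x^d\ge Q(\lambda)/8$.
\end{theorem}

\begin{theorem}[Worst-case priors]\label{thm:worst}
Let $C_d^*$ be the supremum of $\lambda_{\ML}/\lambda_c$ over block priors. Then $C_2^*=\infty$, and for $d\ge3$,
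\[
(C_d^*)^2\ge\frac12\Big(\frac{d-1}{d-2}\Big)^{d-1}.
\]
\end{theorem}

\noindent The right side equals $2$ for $d=3$ and decreases to $e/2$.

\begin{theorem}[Rademacher prior, large $d$]\label{thm:rad}
For the Rademacher prior let $\mu=\lim_n\E\max_{v\in\Sigma_n}\ip W{v^{\otimes d}}$. Put $b=\sqrt{2\log2}$ and $\delta=2^{-d}/(b^2\sqrt{2\pi d})$. As $d\to\infty$,
\[
\mu=b-(1+o(1))\delta,\qquad\lambda_{\ML}=b-(3+o(1))\delta,\qquad\lambda_c=b-(\pi+o(1))\delta .
\]
\end{theorem}

\noindent Thus the push-out effect has size $2\delta$, and maximum likelihood misses the statistical threshold by $(\pi-3)\delta$.

Section~\ref{sec:tools} collects our tools, states the main technical result (Theorem~\ref{thm:main}), and deduces Theorem~\ref{thm:price} from it. Sections~\ref{sec:rad} and~\ref{sec:worst} prove Theorems~\ref{thm:rad} and~\ref{thm:worst}. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. One scalar calculation is left to the appendix.

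\section{Techniques}\label{sec:tools}

\subsection{The Parisi formula}

Fix a block prior and $a_0\in\cA$. By invariance we may take $x=n^{-1/2}(a_0,\dots,a_0)$. Let $\xi(t)=t^d$. Let $Z_t$ be a Brownian motion in $\R^D$ run at time $\xi'(t)$, with filtration $\cF_t$. Integrals without limits are over $t\in[0,1]$, and we omit $dt$.

For $\beta>0$ put $\varphi(z)=\beta^{-1}\log\int e^{\beta\ip za}d\omega(a)$, with convex conjugate $\varphi^*$. Call $\gamma$ \emph{admissible} if $\gamma(t)=\beta\zeta([0,t])$ for a probability measure $\zeta$ on $[0,1]$. Let $\Phi=\Phi_\gamma$ solve
\[
\partial_t\Phi+\tfrac12\xi''(\Delta\Phi+\gamma|\nabla\Phi|^2)=0,\qquad\Phi(1,\cdot)=\varphi,
\]
and set $\cP(\gamma,h)=\Phi_\gamma(0,ha_0)-\frac12\int\gamma\,t\,\xi''$.

\begin{theorem}[{\cite{tal,pan}, \cite[Theorem 1.1 and Section 8]{cm}}]\label{thm:parisi}
With $v$ drawn from the prior,
\[
g_\beta(h):=\lim_n\frac1{\beta n}\E\log\E_v\exp\big(\beta n[\ip W{v^{\otimes d}}+h\ip vx]\big)=\min_{\gamma\text{ admissible}}\cP(\gamma,h).
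\]
\end{theorem}

\noindent This is the vector spin formula with covariance function $A\mapsto(\operatorname{tr}A)^d$. That function is convex on positive semidefinite matrices. Its gradient is a multiple of the identity, so only scalar paths appear.

We use the following standard properties; see \cite{ac,jt} and, for vector spins, \cite{hbchen}.
\begin{enumerate}
\item[(P1)] $\Phi(t,\cdot)$ is convex and has the symmetries of $\cA$, and its gradient lies in $\operatorname{conv}\cA$. Its spatial derivatives of positive order are bounded and jointly continuous. It depends continuously on $\gamma\in L^1$. If $\gamma=y$ on $[s,t)$, then $\Phi(s,z)=y^{-1}\log\E e^{y\Phi(t,z+Z_t-Z_s)}$, read as an expectation when $y=0$.
\item[(P2)] Let $X_0=ha_0$ and $dX_t=\gamma m_t\xi''dt+dZ_t$, where $m_t=\nabla\Phi(t,X_t)$. Then $dm_t=\nabla^2\Phi(t,X_t)dZ_t$. In particular $e(t)=\E|m_t|^2$ satisfies $e'=\xi''\,\E\|\nabla^2\Phi(t,X_t)\|_F^2$.
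\item[(P3)] The derivative of $\cP(\cdot,h)$ at $\gamma$ in the direction $\gamma'-\gamma$ is $\frac12\int(\gamma'-\gamma)(e(t)-t)\xi''$.
\end{enumerate}

The Lipschitz constant of $v\mapsto\ip W{v^{\otimes d}}$ on the unit ball has second moment $O_{d,D}(1)$. By homogeneity, an $\varepsilon$-ball centered in $\cA$ has $\omega$-mass at least $(\varepsilon/3)^D$. Hence, as $\beta\to\infty$, the function $g_\beta$ converges locally uniformly to the even function
\[
g(h)=\lim_n\E\max_{v\in\Sigma_n}\big[\ip W{v^{\otimes d}}+h\ip vx\big].
\]
The next lemma passes from a linear field to a spike. Write $\xi_\lambda^*(h)=\max_{0\le u\le1}(hu-\lambda u^d)$.

\begin{lemma}\label{lem:field}
(a) For every $h\ge0$, $\ \liminf_n\Gamma_n(\lambda)\ge g(h)-g(0)-\xi_\lambda^*(h)$.

(b) Suppose that for each $u\in[0,1]$ some $h\ge 0$ satisfies $g(h)-hu+\lambda u^d\le g(0)$. Then $\Gamma_n(\lambda)\to0$.
\end{lemma}

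\begin{proof}
All the maxima concentrate about their means. For (a), the quantity $\ip W{v^{\otimes d}}+h\ip vx$ is at most $\ip T{v^{\otimes d}}+\xi^*_\lambda(h)$ if $\ip vx\ge0$, and at most $\ip W{v^{\otimes d}}$ otherwise. Now use $\Gamma_n\ge0$.

For (b), given $\varepsilon>0$, cover $[0,1]$ by finitely many intervals on each of which one $h$ satisfies the hypothesis up to $\varepsilon$. When $\pm\ip vx$ lies in such an interval, bound $\ip W{v^{\otimes d}}$ using the field $\pm h$.
\end{proof}

\subsection{Martingale bounds}

Every $\gamma$ gives an upper bound on $g_\beta$. Lower bounds come from the following form of the duality in \cite{ac,mourrat}.

\begin{lemma}\label{lem:mart}
Let $Z$ be a time-changed Brownian motion as above, in some filtration. Let $N$ be a bounded martingale in that filtration, and let $z$ be a bounded random vector known at time $0$. For every admissible $\gamma$,
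\[
\E\Phi_\gamma(0,z)\ge\E\big[\ip{N_1}{z+Z_1}-\varphi^*(N_1)\big]+\tfrac12\int\gamma\,\E|N_t|^2\xi''.
\]
Equality holds for $z=ha_0$ and the martingale $N=m$ of (P2).
\end{lemma}

\begin{proof}
Let $S_t=z+Z_t+\int_0^t\gamma N\xi''$. By It\^o's formula, $\Phi(t,S_t)$ has drift
\[
\gamma\xi''\big(\ip{\nabla\Phi}{N}-\tfrac12|\nabla\Phi|^2\big)\le\tfrac12\gamma\xi''|N|^2 .
\]
Also $\varphi(S_1)\ge\ip{N_1}{S_1}-\varphi^*(N_1)$, and $\E\ip{N_1}{S_1}=\E\ip{N_1}{z+Z_1}+\int\gamma\,\E|N_t|^2\xi''$. Combining these proves the bound. Both inequalities are equalities when $N=m$.
\end{proof}

\begin{corollary}\label{cor:zero}
(a) For $t\in[0,1]$ and $y>0$,
\[
g(h)\le\frac1y\E\log\E\Big[\exp\Big(y\max_{a\in\cA}\ip a{ha_0+Z_1}\Big)\,\Big|\,\cF_t\Big]-\frac y2(d-1)(1-t^d).
\]
(b) Let $a$ be $\cF_1$-measurable with values in $\cA$, and let $N_t=\E[a|\cF_t]$. Uniformly in admissible $\gamma$, as $\beta\to\infty$,
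\begin{equation}\label{eq:zero}
\cP(\gamma,h)\ge\E\ip a{ha_0+Z_1}+\tfrac12\int\gamma(\E|N_t|^2-t)\xi''-o(1).
\end{equation}
Call $a$ \emph{feasible} if $\int_s^1(\E|N_t|^2-t)\xi''\ge0$ for all $s$. In that case $g(h)\ge\E\ip a{ha_0+Z_1}$.
\end{corollary}

\begin{proof}
For (a) take $\gamma=y\mathbf 1_{[t,1)}$ and use $\varphi(z)\le\max_a\ip az$.

For (b) apply Lemma~\ref{lem:mart} with terminal value $\bar a$, the barycenter of $\omega$ conditioned on the ball of radius $\beta^{-2}$ about $a$. Then $|\bar a-a|\le\beta^{-2}$, and Jensen's inequality gives $\varphi^*(\bar a)=O(\beta^{-1}\log\beta)$. Since $\gamma\le\beta$, this proves \eqref{eq:zero}. If $a$ is feasible, the integral in \eqref{eq:zero} is nonnegative because $\gamma$ is nondecreasing.
\end{proof}

To exclude push-out at small overlaps we need a curvature bound that does not involve $\beta$.

\begin{lemma}\label{lem:hess}
For $t<t_1$ we have $0\preceq\nabla^2\Phi(t,z)\preceq\big(\gamma(t_1)+(\xi'(t_1)-\xi'(t))^{-1/2}\big)I$.
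\end{lemma}

\begin{proof}
Start $X$ from $z$ at time $t$. Fix a unit vector $w$ and let $K_s=\nabla^2\Phi(s,X_s)$. Since $|m_1|\le1$, (P2) gives $\int_t^1\E|Kw|^2\xi''\le1$. Differentiating the equation for $\Phi$ twice and applying It\^o's formula gives, for $s\in[t,t_1]$,
\[
\ip w{K_tw}=\E\ip w{K_sw}+\int_t^s\gamma\,\E|Kw|^2\xi''\le\E|K_sw|+\gamma(t_1).
\]
Average over $s$ with weight $\xi''(s)$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Main push-out theorem}

\begin{theorem}\label{thm:main}
Let $d\ge3$. For every block or type prior and all $\lambda\ge0$, $t\in[0,1]$,
\[
\liminf_n\Gamma_n(\lambda)\ge\lambda t^d-12\sqrt{t^df(t)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:price} from Theorem~\ref{thm:main}]
The bound $\lambda_{\ML}\le12\lambda_2$ is immediate, and $\lambda_c\le\lambda_{\ML}$ follows from \eqref{eq:convex}.

Put $\chi(s)=\sup_t(st^d-f(t))$. The KL divergence between the laws of $T$ and $W$ is at most the logarithm of the second moment of the likelihood ratio, which is
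\[
\log\E\exp(n\lambda^2\ip x{x'}^d)\le n\chi(\lambda^2)+o(n).
\]
By the I-MMSE identity \cite{gsv}, the derivative of this divergence in $\lambda^2$ is $\frac n2\E\ip{x''}x^d$, which is nondecreasing in $\lambda$. Therefore
\begin{equation}\label{eq:Q}
\tfrac12(s-\lambda^2)Q(\lambda)\le\chi(s)\qquad\text{for }s>\lambda^2 .
\end{equation}
Since $\chi(\lambda_2^2)=0$, we get $Q(\lambda)=0$ for $\lambda<\lambda_2$. By Cauchy--Schwarz, every estimator has $\limsup\E\ip{\hat x}x^d\le\sqrt{Q(\lambda)}$. Hence $\lambda_2\le\lambda_c$.

Finally, $12\sqrt{t^df}\le\lambda't^d/2+72f/\lambda'$, so $\liminf\Gamma_n(\lambda')/\lambda'\ge72\chi(\lambda'^2/144)/\lambda'^2$. Take $\lambda'=17\lambda$. By \eqref{eq:Q} this is at least $\frac{145}{1156}Q(\lambda)\ge Q(\lambda)/8$. Now apply \eqref{eq:convex}.
\end{proof}

\subsection{Proof idea: trading a tilt for a spike}

Restricting the maximizer to overlap $t$ with the spike gains $\lambda t^d$. A union bound shows that it costs at most $\sqrt{2f(t)}$. This is too weak for small $t$, and for $d=2$ it cannot be improved to $O(\sqrt{t^df(t)})$.

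Suppose that we impose $\gamma\ge y$ in the Parisi formula. Informally, this tilts the noise by the exponential of $ny$ times the maximum. Under the tilt, the restriction costs only $f(t)/y$. The tilt acts through a vector $m_q$ with $\E|m_q|^2=q$, where $[0,q)$ is the interval on which the constraint binds, and it raises the value by at most $yq^d/2$.

We show that a message of $O(y^2q^d)$ nats per site describes $m_q$ with squared error about $q/(d-1)$. For $d\ge3$ the message therefore captures a constant fraction of $m_q$; for $d=2$ it may capture nothing. Fixing the message before the noise is drawn costs $O(yq^d)$. It also produces a direction, independent of the noise, that has overlap comparable to $q$ with the maximizer. A spike of strength $O(y)$ in that direction pays both for fixing the message and for removing the tilt. We are left with the gain $(\lambda-O(y))t^d-f(t)/y$.

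\section{Results for the Rademacher prior}\label{sec:rad}

We prove the statements about $\mu=g(0)$ and $\lambda_{\ML}$ in Theorem~\ref{thm:rad}. The statement about $\lambda_c$ is proved in Appendix~\ref{app}. In this section $d$ is large, and $c,C$ are positive absolute constants.

Let $t_1=1-d^{-4}$ and $r=\xi'(t_1)=d-O(d^{-2})$. For $y=b+o(1/d)$ and $t\in\{t_1,1\}$, Gaussian tail asymptotics give
\begin{equation}\label{eq:tails}
\Pr[Z_t>y\xi'(t)]=(b+o(1))\delta,\qquad\E|yd+Z_t|=yd+(2+o(1))\delta .
\end{equation}

\subsection{The norm of the noise}

Corollary~\ref{cor:zero}(a) with $t=0$ and $y=b$ gives
\[
\mu\le b/2+b^{-1}\log(2\Pr[Z_1\le bd])=b-(1+o(1))\delta .
\]

For the lower bound, let $X$ be the process in (P2) on $[0,t_1]$, with $h=0$, constant $\gamma=y$, and terminal condition $\Phi(t_1,z)=|z|$. Take $a=\sgn X_{t_1}$ and $e(t)=\E N_t^2$. Then $N=m$ on $[0,t_1)$ and $e=1$ on $[t_1,1]$.

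The law of $X_{t_1}$ has density $\exp(y|z|-y^2r/2-A(y))$ with respect to $\mathcal N(0,r)$, where $A(y)=\log(2\Pr[Z_{t_1}\le yr])$. Thus $\E|X_{t_1}|=yr+A'(y)$, and its relative entropy is $y^2r/2+yA'-A$. By Girsanov's theorem this relative entropy also equals $\frac{y^2}2\int_0^{t_1}e\,\xi''$. Hence
\[
\int(1-e)\xi''=2(A-yA')/y^2 .
\]
By the intermediate value theorem we can choose $y=b+O(d2^{-d})$ so that the right side equals $1$. Then
\[
\E[aZ_1]=\E|X_{t_1}|-y\int_0^{t_1}e\,\xi''=y+A'=\frac y2+\frac Ay\ge\sqrt{2A}=b-(1+o(1))\delta .
\]

It remains to check that $a$ is feasible. Since $\int(1-t)\xi''=1$, our choice of $y$ gives
\[
G(s):=\int_s^1(e-t)\xi''=\int_0^s(t-e)\xi''.
\]
There are three ranges.
\begin{itemize}
\item Suppose $\xi'(t)\le1/8$. The proof of Lemma~\ref{lem:hess} gives $\partial_z^2\Phi\le2$ here. So $e(t)\le4\xi'(t)\le\min(1/2,4dt^{d-1})\le t$. Thus $G\ge0$ in this range, and $G\ge c$ at its right endpoint.
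\item Suppose $1/8\le\xi'(t)\le d^{1/3}$. Then $t-e\ge t-1\ge-C\log d/d$, so $G\ge c-o(1)$.
\item Suppose $d^{1/3}\le\xi'(t)\le r$. Given $a=1$, the process $X$ is a Brownian motion with drift $y$ in the time $\xi'$, conditioned to end positive. So
\[
1-e(t)\le4\Pr[\sgn X_t\ne a]\le8\exp(-y^2d^{1/3}/2)\le1-t .
\]
Since also $e=1$ on $[t_1,1]$, the first expression for $G$ is nonnegative whenever $\xi'(s)\ge d^{1/3}$.
\end{itemize}

\subsection{The push-out threshold}

Let $\lambda=b-\theta\delta$ with $\theta$ fixed.

Suppose first that $\theta<3$. Take $h=\lambda d$ and $a=\sgn(h+Z_{t_1})$. This is feasible, because $(\E a)^2\ge t_1$ and $N_t^2=1$ for $t\ge t_1$. By \eqref{eq:tails}, $g(h)\ge\lambda d+(2+o(1))\delta$. Since $\xi_\lambda^*(h)=\lambda(d-1)$, Lemma~\ref{lem:field}(a) gives
\[
\liminf_n\Gamma_n(\lambda)\ge(3-\theta-o(1))\delta>0 .
\]

Now suppose that $\theta>3$. We verify the hypothesis of Lemma~\ref{lem:field}(b).

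Let $\gamma$ minimize $\cP(\cdot,0)$, with $\beta$ large. Applying \eqref{eq:zero} with $a=1$ gives $\int\gamma(1-t)\xi''\le C$, so $\gamma(1-1/d)\le C$. By Lemma~\ref{lem:hess} and evenness, $\cP(\gamma,h)\le\cP(\gamma,0)+Ch^2$. Hence $g(h)\le g(0)+Ch^2$ for all $h$. The choice $h=u/(2C)$ then works whenever $\lambda u^{d-2}\le1/(4C)$.

This leaves $u=1-w$ with $w\le C'/d$, for an absolute constant $C'$. Taking $\gamma=0$ gives $g(h)\le h+R(h)$, where $R(h)=\E|h+Z_1|-h$.
\begin{itemize}
\item If $w\le2^{-2d/3}$, take $h=\lambda d$. Then $g(h)-hu+\lambda u^d\le\lambda+\lambda d^2w^2+(2+o(1))\delta<\mu$.
\item Otherwise take $h=\lambda(1-u^d)/w-1$, so that $g(h)-hu+\lambda u^d\le\lambda-w+R(h)$. If $w\le d^{-2}$, then $h\ge\lambda d-2$ and $R(h)\le C2^{-d}<w$. If $w>d^{-2}$, then $h\ge cd$ and $R(h)\le e^{-cd}<w$. In both cases the bound is less than $\lambda<\mu$.
\end{itemize}
Therefore $\lambda_{\ML}=b-(3+o(1))\delta$. \qed

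\section{Results for worst-case priors}\label{sec:worst}

We prove Theorem~\ref{thm:worst}. Each site will carry a discrete index together with a high-dimensional nuisance vector whose location depends on the index. A good estimator ignores the nuisance. The MLE fits it, and fluctuations in the quality of the fit act as extra noise on the index.

Fix $p$ with $\frac{d-2}{d-1}<p<1$. For integers $k,L$ let
\[
\cA=\big\{\mathbf e_j\otimes(\sqrt p\,s,\ \sqrt{1-p}\,w):\ j\in[k],\ s=\pm1,\ w\in S^{L-1}\big\}\subset\R^k\otimes(\R\oplus\R^L).
\]
This is a symmetric orbit. Take $a_0$ with $j=s=1$. Write the $j$th component of $Z$ as $(Z^j,\tilde Z^j)\in\R\oplus\R^L$. Put
\begin{gather*}
\ell=\log(2k),\qquad \mu_0=\sqrt{d(1-p)L},\qquad V(t)=d\big(pt^{d-1}+\tfrac12(1-p)t^{2d-2}\big),\\
\nu(s)=\int_s^1\big(p+(1-p)t^{d-1}-t\big)\xi''=V(1)-V(s)-(d-1)(1-s^d)\ge0,
\end{gather*}
and $\nu_0=\nu(0)=1-d(1-p)/2$. We take $k$ large and then $L$ large. Constants in this section do not depend on $k$ or $L$.

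\subsection{The statistical threshold}

Maximize $\ip T{v^{\otimes d}}$ over the $e^{n\ell}$ unit vectors whose sites have the form $n^{-1/2}\mathbf e_j\otimes(s,0)$. On this set the noise is at most $\sqrt{2\ell}+o(1)$, by a union bound. One of these vectors has value $\lambda p^{d/2}-o(1)$. So the maximizer correlates with $x$ once $\lambda p^{d/2}>\sqrt{2\ell}$, and
\begin{equation}\label{eq:lc}
\lambda_c\le\sqrt{2\ell}\,p^{-d/2}.
\end{equation}

\subsection{The null value}

As $L\to\infty$, we have $|\tilde Z^j_1|-\sqrt{dL}=(|\tilde Z^j_1|^2-dL)/(2\sqrt{dL})+o(1)$ in probability. A bounded shift of $\tilde Z^j_1$ changes this by $o(1)$. Consider
\[
S_{j,s}=\sqrt p\,sZ_1^j+\sqrt{1-p}\,|\tilde Z^j_1|-\mu_0 .
\]
By the central limit theorem, $\E[S_{j,s}|\cF_t]$ is asymptotically $\mathcal N(0,V(t))$. Given $\cF_t$, the remainder is asymptotically $\mathcal N(0,V(1)-V(t))$. Gaussian concentration bounds all exponential moments uniformly in $L$, so the expectations below converge too.

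Fix $t_c$ with $V(t_c)<\nu_0$. Let $J$ maximize $\E[S_{j,1}|\cF_{t_c}]$, and set
\[
a=\mathbf e_J\otimes\big(\sqrt p,\ \sqrt{1-p}\,\tilde Z_1^J/|\tilde Z_1^J|\big).
\]
For $t\ge t_c$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
1-\E|N_t|^2\le(1-p)(d-\xi'(t))\,\E\max_j\frac{L-1}{|\tilde Z_1^j|^2}=(1+o_L(1))(1-p)(1-t^{d-1}).
\end{equation}
Since $(1-p)(d-1)<1$, it follows that $\E|N_t|^2-t\ge c(1-t)$ for $t\ge t_c$. For $s<t_c$,
\[
\int_s^1(\E|N_t|^2-t)\xi''\ge\nu(t_c)-(d-1)t_c^d-o_L(1)=\nu_0-V(t_c)-o_L(1)>0 .
\]
So $a$ is feasible. As $L\to\infty$, the quantity $\E\ip a{Z_1}-\mu_0$ tends to the expected maximum of $k$ independent $\mathcal N(0,V(t_c))$ variables. Letting $V(t_c)\uparrow\nu_0$, we obtain
\begin{equation}\label{eq:null}
g(0)\ge\mu_0+(1-o_k(1))\sqrt{2\ell\nu_0}.
\end{equation}

\subsection{Absence of push-out}

Let $\lambda=\theta\sqrt{2\ell\nu_0}\,p^{-d}$, where $\theta>0$ is fixed, with $\theta<1$ if $d\ge3$ and $\theta<1/2$ if $d=2$. We verify the hypothesis of Lemma~\ref{lem:field}(b).

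\paragraph{Small overlaps.}
Let $\gamma$ minimize $\cP(\cdot,0)$, with $\beta$ large. Then $\cP(\gamma,0)\le\cP(0,0)\le\mu_0+\sqrt{2d\ell}$. Apply \eqref{eq:zero} to the vector $a$ above with $J=1$, for which \eqref{eq:poincare} holds at all times. This gives $\int\gamma(1-t)\xi''\le C\sqrt\ell$. So $\gamma(1/2)\le B$ for some $B=C'\sqrt\ell$. By Lemma~\ref{lem:hess}, $\|\nabla^2\Phi(t,\cdot)\|\le2B$ for $t\le1/4$.

Choose a constant $t_0\in(0,1/4]$ such that $r_0=\xi'(t_0)$ satisfies $9B^2r_0\le\ell/2$. Let $X^h$ be the process in (P2) for this $\gamma$, with $0\le h\le Br_0$. The process $X_t^h-(1-\xi'(t)/r_0)ha_0$ starts at $0$ and equals $X^h_{t_0}$ at time $t_0$. In the time $\xi'$, its drift differs from that of $X^0$ by at most
\[
\sigma=h/r_0+B\min(2,2Bh)\le\min(3B,C\ell h).
\]
By Girsanov's theorem, the $\chi^2$-divergence of the law of $X^h_{t_0}$ from that of $X^0_{t_0}$ is at most $e^{r_0\sigma^2}-1\le C\ell^2h^2e^{\ell/2}$.

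Now $\partial_h\cP(\gamma,h)=\E F(X^h_{t_0})$, where $F=\ip{\nabla\Phi(t_0,\cdot)}{a_0}$. By symmetry, $\E F(X^0_{t_0})=0$ and $\E F(X^0_{t_0})^2\le1/k$. Cauchy--Schwarz therefore gives $\partial_h\cP\le C\ell k^{-1/4}h$. Hence
\[
g(h)\le g(0)+k^{-1/5}h^2\qquad\text{for }0\le h\le Br_0 .
\]
Since $\lambda=O(\sqrt{\log k})$, the choice $h=2\lambda u$ works for all $u\le\eta:=Br_0/(2\lambda)$. The constant $\eta$ does not depend on $k$ or $L$.

\paragraph{Large overlaps.}
In Corollary~\ref{cor:zero}(a), bound the maximum over $(j,s)$ by the sum of the exponentials. Apply Jensen's inequality to the terms with $(j,s)\ne(1,1)$. For $y\ge1$ and $hp\ge\ell/y+yV(t)/2$, this gives
\[
g(h)\le\mu_0+hp+y\nu(t)/2+O(1).
\]
Write $u=\alpha p$. By \eqref{eq:null}, it suffices to find, for each $\alpha\in[\eta/p,1/p]$, parameters $t$ and $y,h\propto\sqrt\ell$ that obey these conditions and satisfy
\begin{equation}\label{eq:want}
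(1-\alpha)hp+y\nu(t)/2<\sqrt{2\ell\nu_0}\,(1-\theta\alpha^d).
\end{equation}
Indeed, by compactness finitely many choices then cover all $\alpha$, with a margin of order $\sqrt\ell$.

For $\alpha\ge1$ take $t=1$ and $h/\sqrt\ell$ large. For $\alpha<1$, the best $y$ and $h$ make the left side of \eqref{eq:want} equal to
\[
\sqrt{2\ell(1-\alpha)\,[(1-\alpha)V(t)+\nu(t)]}.
\]
If $d=2$, take $t=0$ and use $\sqrt{1-\alpha}\le1-\alpha^2/2$.

If $d\ge3$, take $t=\alpha$. We have $(1-p)/2\le\nu_0$ and $d\alpha^{d-1}\le(1-\alpha^d)/(1-\alpha)$. Therefore
\[
(1-\alpha)V(\alpha)+\nu(\alpha)=\nu_0(1-\alpha^d)+\frac{d(1-p)}2\alpha^d(1-\alpha^{d-1})\le\nu_0\frac{(1-\alpha^d)^2}{1-\alpha},
\]
and \eqref{eq:want} follows.

\medskip
We conclude that $\lambda_{\ML}\ge\lambda$. With \eqref{eq:lc} this gives $C_d^*\ge\theta\sqrt{\nu_0/p^d}$. For $d=2$ the bound equals $\theta/\sqrt p$, which is unbounded as $p\to0$. For $d\ge3$, let $\theta\uparrow1$ and $p\downarrow\frac{d-2}{d-1}$, where $\nu_0=p/2$. \qed

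\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

Until Section~\ref{sec:type} we work with a block prior. For $0<y<\beta$ define the tilted value
\[
g_{\beta,y}(h)=\min\{\cP(\gamma,h):\gamma\text{ admissible},\ \gamma\ge y\}.
\]
The theorem follows from two estimates. The first says that a field raises the tilted value. The second says that the tilt can be exchanged for a further field.

\begin{lemma}\label{lem:tilt}
For $h\ge0$ and $t\in[0,1]$, $\ g_{\beta,y}(h)\ge g_\beta(0)+ht-f(t)/y$.
\end{lemma}

\begin{proposition}\label{prop:trade}
Let $d\ge3$ and $h\ge0$. There is $q_0\in[0,1]$ such that for all $h'\ge0$,
\[
g_\beta(h+h')\ge g_{\beta,y}(h)+h'q_0-36\,y\,q_0^d .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} for block priors]
Write $\lambda=\lambda_1+36y$ with $\lambda_1\ge0$. Take $h=\lambda_1\xi'(t)$, and then $h'=36y\,\xi'(q_0)$. With these choices,
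\[
ht=\lambda_1t^d+\xi^*_{\lambda_1}(h),\qquad h'q_0-36yq_0^d=\xi^*_{36y}(h').
\]
Since $\xi_{\lambda_1}^*(h)+\xi_{36y}^*(h')\ge\xi_\lambda^*(h+h')$, the two estimates give
\[
g_\beta(h+h')-g_\beta(0)-\xi_\lambda^*(h+h')\ge(\lambda-36y)t^d-f(t)/y .
\]
Here $h+h'\le\lambda d$, so we may let $\beta\to\infty$ and apply Lemma~\ref{lem:field}(a). Thus
\[
\liminf_n\Gamma_n(\lambda)\ge(\lambda-36y)t^d-f(t)/y .
\]
This also holds when $36y>\lambda$, because $\Gamma_n\ge0$. Optimize over $y>0$.
\end{proof}

\subsection{The gain under the tilt}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\kappa(s)=\log\int e^{s\ip a{a'}}d\omega(a)$, which does not depend on $a'\in\cA$. We claim that for $\gamma\ge y$ and all $s,z$,
\begin{equation}\label{eq:mink}
\frac1y\log\int e^{y\Phi(s,z+ha)}d\omega(a)\ge\Phi(s,z)+\frac{\kappa(yh)}y .
\end{equation}
By Minkowski's integral inequality, $\big\|\|F\|_{L^{y'}}\big\|_{L^y}\ge\big\|\|F\|_{L^{y}}\big\|_{L^{y'}}$ for $y'\ge y$. With $y'=\beta$ this gives \eqref{eq:mink} at $s=1$. By (P1), it also carries \eqref{eq:mink} backward across any interval on which $\gamma=y'$. This proves the claim for step functions, and the general case follows by continuity.

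At $s=0$ and $z=0$, invariance turns \eqref{eq:mink} into $\cP(\gamma,h)\ge\cP(\gamma,0)+\kappa(yh)/y$. The Chernoff bound gives $\kappa(yh)\ge yht-f(t)$.
\end{proof}

\subsection{The tilted minimizer}

We begin the proof of Proposition~\ref{prop:trade}. Let $\gamma$ attain $g_{\beta,y}(h)$, and write $\gamma(t)=y+(\beta-y)\zeta([0,t])$ with $\zeta$ a probability measure. Take $X,m,e$ from (P2), and put
\[
G(s)=\int_s^1(e(t)-t)\xi'',\qquad q=\min\operatorname{supp}\zeta .
\]
By (P3), $\int G\,d\zeta'\ge\int G\,d\zeta$ for every probability measure $\zeta'$. So $\zeta$ is supported on the minimizers of $G$. Since $e(1)<1$, we have $G'(1)>0$, and thus $q<1$.

Let $\mathcal E=\E[\ip{m_1}{ha_0+Z_1}-\varphi^*(m_1)]$ and $\upsilon=G(0)-G(q)\ge0$. The equality case of Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:value}
g_{\beta,y}(h)=\mathcal E+\tfrac\beta2G(q)+\tfrac y2\upsilon .
\end{equation}
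Moreover, every admissible $\gamma'=\beta\zeta'([0,\cdot])$ satisfies
\begin{equation}\label{eq:feas}
\int\gamma'(e-t)\xi''=\beta\int G\,d\zeta'\ge\beta G(q).
\end{equation}

Suppose $q=0$. Then $\upsilon=0$, and Lemma~\ref{lem:mart} with \eqref{eq:value} and \eqref{eq:feas} gives $g_\beta(h)\ge g_{\beta,y}(h)$. As $g_\beta$ is even and convex, we may take $q_0=0$.

From now on assume $q>0$. The conditions $G'(q)=0$ and $G''(q)\ge0$ read
\begin{equation}\label{eq:AT}
\E|m_q|^2=q,\qquad\xi''(q)\,\E\|\nabla^2\Phi(q,X_q)\|_F^2\le1 .
\end{equation}
The second is the de Almeida--Thouless condition. Since $\int_0^q(q-t)\xi''=q^d$ and $e$ is nondecreasing,
\begin{equation}\label{eq:deficit}
\Theta:=\int_0^q(q-e)\xi''=q^d-\upsilon\in[0,q^d].
\end{equation}

\subsection{The entropy bound}

Let $U$ be a standard Gaussian vector in $\R^D$, independent of $Z$. The message is
\[
Y=\sqrt s\,m_q+U,\qquad s=8(d-1)y^2q^{d-1}.
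\]
Let $I$ be the mutual information between $Y$ and $X_q$, and set $q_0=\E|\E[m_q|Y]|^2$.

\begin{lemma}\label{lem:entropy}
We have $2I\le y^2\Theta+sq/(d-1)\le9y^2q^d$. If $d\ge3$, then $q^d\le12q_0^d$.
\end{lemma}

\begin{proof}
Let $r=\xi'(q)$. Since $\gamma=y$ on $[0,q)$, the law of $X_q$ has density proportional to $e^{y\Phi(q,\cdot)}$ with respect to $\mathcal N(ha_0,r\,\mathrm{Id})$. By Girsanov's theorem, its relative entropy is
\[
K=\frac{y^2}2\int_0^qe\,\xi''=\frac{y^2}2(qr-\Theta).
\]
Given $Y$, the density of $X_q$ is proportional to $\exp\big(y\Phi-\frac12|Y-\sqrt s\,\nabla\Phi|^2\big)$. Its relative entropy has mean $K+I$. The gradient of its logarithm, evaluated at $X_q$, is
\[
y\,m_q+\sqrt s\,\nabla^2\Phi(q,X_q)\,U .
\]
Apply the Gaussian logarithmic Sobolev inequality conditionally on $Y$, and average. Since $U$ is independent of $X_q$, \eqref{eq:AT} gives
\[
K+I\le\frac r2\Big(y^2q+\frac s{\xi''(q)}\Big).
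\]
Now $r/\xi''(q)=q/(d-1)$. Together with \eqref{eq:deficit}, this proves the first claim.

By the I-MMSE identity and the monotonicity of the mean squared error in $s$, we have $s(q-q_0)\le2I$. Hence
\[
q_0\ge q\Big(1-\frac9{8(d-1)}\Big).
\]
The quantity $(1-\frac9{8(d-1)})^{-d}$ decreases in $d\ge3$, and at $d=3$ it equals $(16/7)^3<12$.
\end{proof}

\subsection{Turning the message into a spike}

We now reveal $Y$ at time $0$. Let $\varrho(t,z,\cdot)$ be the conditional density of $Y$ given $X_t=z$, for $t\le q$. It is positive and smooth in $z$. Put $u_t=\nabla_z\log\varrho(t,X_t,Y)$. Conditioning on $Y$ is a Doob transform, so
\[
\hat Z_t=Z_t-\int_0^{\min(t,q)}u\,\xi''
\]
is a time-changed Brownian motion in the filtration $\cF_t\vee\sigma(Y)$.

It\^o's formula for $\log\varrho(t,X_t,Y)$ gives $\int_0^q\E|u|^2\xi''=2I$. Also $\E[u_t|\cF_t]=0$, because $\varrho(t,z,\cdot)$ has total mass one for every $z$. Since $\E[m_1|\cF_q,Y]=m_q$, it follows that $\E\ip{m_1}{u_t}=\E\ip{m_q-m_t}{u_t}$. Using $\E|m_q-m_t|^2=q-e(t)$, Cauchy--Schwarz and Lemma~\ref{lem:entropy}, we get
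\begin{equation}\label{eq:cost}
\E\ip{m_1}{Z_1}-\E\ip{m_1}{\hat Z_1}\le\sqrt{2I\Theta}\le3y\sqrt{q^d\Theta}.
\end{equation}

Let $N_t=\E[m_1|\cF_t,Y]$. Then $N_1=m_1$, $\ \E|N_t|^2\ge e(t)$, and $\E\ip{N_1}{N_0}=q_0$.

Fix an arbitrary admissible $\gamma'$. The vector $z=ha_0+h'N_0$ lies in $(h+h')\operatorname{conv}\cA$. By convexity and invariance, $\Phi_{\gamma'}(0,z)\le\Phi_{\gamma'}(0,(h+h')a_0)$. Apply Lemma~\ref{lem:mart} to $\gamma'$, $\hat Z$, $N$ and $z$. Using \eqref{eq:cost} and \eqref{eq:feas}, and then \eqref{eq:value} and \eqref{eq:deficit}, we obtain
\begin{align*}
\cP(\gamma',h+h')&\ge\mathcal E+h'q_0-3y\sqrt{q^d\Theta}+\tfrac\beta2G(q)\\
&=g_{\beta,y}(h)+h'q_0-y\Big(\tfrac12(q^d-\Theta)+3\sqrt{q^d\Theta}\Big).
\end{align*}
The last bracket increases in $\Theta\in[0,q^d]$, so it is at most $3q^d\le36q_0^d$. Minimizing over $\gamma'$ proves Proposition~\ref{prop:trade}. \qed

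\subsection{Type priors}\label{sec:type}

Let $k$ be a size at which the type prior is defined. Then $\Sigma_k$ is a symmetric orbit of the signed permutations, so it defines a block prior. The rate function of that block prior is at most $kf_k(t)$, where
\[
f_k(t)=-k^{-1}\log\Pr[\ip x{x'}\ge t]\quad\text{for independent uniform }x,x'\in\Sigma_k .
\]
Split the $n$ sites into blocks of size $k$, with fewer than $k$ left over. Let $\Sigma'\subset\Sigma_n$ consist of the vectors in which every block is a rescaled element of $\Sigma_k$.

By invariance we may assume $x\in\Sigma'$. Restricting to $\Sigma'$ can only lower the spiked maximum.

The null maximizer, with ties broken at random, is uniform on $\Sigma_n$. It can be moved into $\Sigma'$ by changing $O(\sqrt k)$ sites per block on average. Its mean squared distance to $\Sigma'$ is therefore $O(k^{-1/2})+o(1)$. By the Lipschitz bound, restricting to $\Sigma'$ lowers the expected null maximum by at most $O(k^{-1/4})+o(1)$.

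Up to negligible leftover sites, $\sqrt k\,T$ on $\Sigma'$ is the block model with $\lfloor n/k\rfloor$ sites and signal strength $\sqrt k\lambda$. The constant $12$ does not depend on the block prior. Hence
\[
\liminf_n\Gamma_n(\lambda)\ge\lambda t^d-12\sqrt{t^df_k(t)}-O(k^{-1/4}).
\]
Let $k\to\infty$ along a sequence with $f_k(t)\to f(t)$. \qed

\begin{thebibliography}{LMLKZ17}
\bibitem[AC15]{ac} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem[AT78]{at} J.~de Almeida and D.~Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11, 1978.
\bibitem[BBP05]{bbp} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[Che14]{chen14} W.-K.~Chen. On the mixed even-spin Sherrington--Kirkpatrick model with ferromagnetic interaction. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
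\bibitem[Che19]{chen19} W.-K.~Chen. Phase transition in the spiked random tensor with Rademacher prior. \emph{Ann. Statist.} 47, 2019.
\bibitem[Che23]{hbchen} H.-B.~Chen. Parisi PDE and convexity for vector spins. Preprint, 2023.
\bibitem[CM25]{cm} H.-B.~Chen and J.-C.~Mourrat. On the free energy of vector spin glasses with nonconvex interactions. \emph{Probab. Math. Phys.} 6, 2025.
\bibitem[ELS20]{els} R.~Eldan, J.~Lehec and Y.~Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
\bibitem[EMS21]{ems} A.~El Alaoui, A.~Montanari and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.
\bibitem[Gar85]{gardner} E.~Gardner. Spin glasses with $p$-spin interactions. \emph{Nuclear Phys. B} 257, 1985.
\bibitem[GNS01]{gns} P.~Gillin, H.~Nishimori and D.~Sherrington. Multispin Ising spin glasses with ferromagnetic interactions. \emph{J. Phys. A} 34, 2001.
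\bibitem[GSV05]{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem[JLM20]{jlm} A.~Jagannath, P.~Lopatto and L.~Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem[JT16]{jt} A.~Jagannath and I.~Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.} 144, 2016.
\bibitem[LMLKZ17]{lmlkz} T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala and L.~Zdeborov\'a. Statistical and computational phase transitions in spiked tensor estimation. \emph{ISIT}, 2017.
\bibitem[Mou23]{mourrat} J.-C.~Mourrat. Un-inverting the Parisi formula. Preprint, 2023.
\bibitem[Nis26]{nish} H.~Nishimori. Reentrance and temperature chaos in the $p$-spin Ising spin glass. arXiv:2608.23904, 2026.
\bibitem[Pan18]{pan} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
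\bibitem[Pei26]{pei} Y.~R.~Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479, 2026.
\bibitem[PWB16]{pwb} A.~Perry, A.~S.~Wein and A.~S.~Bandeira. Statistical limits of spiked tensor models. arXiv:1612.07728, 2016.
\bibitem[RM14]{rm} E.~Richard and A.~Montanari. A statistical model for tensor PCA. \emph{NIPS}, 2014.
\bibitem[Tal06]{tal} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.
\end{thebibliography}

\appendix
\section{Asymptotics of the Rademacher statistical threshold}\label{app}

For $z\sim\mathcal N(0,1)$ let $H(r)=\E\log(1+e^{-2r-2\sqrt rz})$ and $\psi(r)=r/2-\log2+H(r)$. Thus $\psi(r)$ is the KL divergence of $\pm\sqrt r+z$, with a uniform sign, from $z$. By \cite{lmlkz}, $\lambda_c$ is the supremum of the $\lambda$ such that, for all $q\in[0,1]$ and with $r=\lambda^2dq^{d-1}$,
\[
\Psi(q):=\psi(r)-\frac{(d-1)\lambda^2q^d}2=\frac{\lambda^2}2-\log2+H(r)-\frac{\lambda^2}2\int_q^1(1-t)\xi''\le0 .
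\]
As $r\to\infty$, dominated convergence gives
\[
H(r)\sim\frac{e^{-r/2}}{\sqrt{2\pi r}}\int_\R e^w\log(1+e^{-2w})\,dw=\frac{\pi e^{-r/2}}{\sqrt{2\pi r}}.
\]
Let $\lambda=b-\theta\delta$ with $\theta>0$ fixed. Uniformly over $1-q\le d^{-3}$,
\[
\lambda^2/2-\log2+H(r)=(\pi-\theta+o(1))\,b\delta .
\]
So $\Psi(1)>0$ if $\theta<\pi$, while $\Psi<0$ on this range if $\theta>\pi$.

For $1-q>d^{-3}$ and large $d$, we have $\Psi\le0$ in each of three cases.
\begin{itemize}
\item If $r\ge d^{1/3}$, then $\int_q^1(1-t)\xi''\ge cd^{-4}\gg H(r)$.
\item If $1/4\le r\le d^{1/3}$, then $1-q=O(\log d/d)$. So $\Psi=\frac r2(1-\frac{d-1}dq)-\log2+H(r)\le o(1)-\log2+H(1/4)<0$.
\item If $r\le1/4$, then $r\le q/2$. So $\psi(r)\le\log\cosh r\le r^2/2\le\frac{d-1}{2d}rq$.
\end{itemize}
Hence $\lambda_c=b-(\pi+o(1))\delta$. \qed

\end{document}
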